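\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[margin=1.15in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tE}{\operatorname{\widetilde{\mathbb{E}}}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\title{\Large Top Brackets and Pareto Tails:\\ Wealth Inequality When Only the Rich Pay the Top Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
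We solve the general equilibrium model of \citet{LSTW} when the tax rate changes only on large fortunes. A flat income tax always raises the wealth Pareto exponent in that model, but the marginal effect of a high bracket has the sign of the interest rate. Under the original parameter values, raising a flat rate from 37\% to 80\% moves the exponent from 1.40 to 2.92, whereas the same increase in a very high bracket moves it to 1.22. If the net-of-tax rate falls like wealth to the power $-p$, market clearing forces the exponent above $1+p$. As the bracket recedes, the exponent converges to the larger of $1+p$ and its partial equilibrium value. When $1+p$ is larger, a vanishing fraction of entrepreneurs operates a positive share of all capital, and their tax rate moves prices for everyone.
\end{abstract}

\section{Introduction}

Debates on taxation and wealth inequality usually concern the top marginal rate, which few people pay. Models that deliver a Pareto exponent in closed form usually have a flat rate, which everyone pays. \citet[henceforth LSTW]{LSTW} put the two side by side. They regress the tail index of the Forbes 400 on the U.S. top rate and extrapolate to a top rate of 80\%. They then interpret the estimates with a general equilibrium model in which a flat rate $\tau_0$ yields the Pareto exponent
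\begin{equation}\label{eq:flat}
\alpha_F=\frac12\left(1+\sqrt{1+\frac{8\lambda}{(1-\tau_0)^2\sigma^2}}\right),
\end{equation}
where $\lambda$ is the exit rate of entrepreneurs and $\sigma$ is the volatility of their returns. This paper asks whether the top rate is what matters in that model. What happens to the Pareto exponent if the rate is raised only on large fortunes?

One might expect \eqref{eq:flat} to survive with the top rate in place of $\tau_0$, since everyone in the tail pays that rate. It does not. An entrepreneur whose gains and losses are taxed more heavily can restore her exposure by borrowing. Under a flat tax everyone tries to do so, nobody is left to lend, and prices adjust until all accept less risk. The members of a small top bracket, in contrast, can borrow from everyone else.

We establish three results. First, for a general schedule we solve the entrepreneur's problem and show that wealth has a Pareto tail. At given prices, the top rate enters the exponent only through the after-tax interest rate. If the net-of-tax rate falls like wealth to the power $-p$, the exponent exceeds $1+p$ in every equilibrium.

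Second, we obtain in closed form the general equilibrium effect of a small rate increase above any threshold beyond mean wealth. With the parameter values of LSTW and a base rate of 37\%, such an increase \emph{thickens} the tail whenever it applies to fewer than about 2.5\% of entrepreneurs.

Third, for reforms of any size, we prove that equilibria exist when the threshold is high. As the threshold diverges, with prices remaining in a compact set,
\begin{equation}\label{eq:main}
\alpha\to\max\{\widehat\alpha,\,1+p\},
\end{equation}
where $\widehat\alpha$ is the exponent at pre-reform prices. If $\widehat\alpha<1+p$, a tax that applies to almost nobody has general equilibrium effects that do not vanish. The top bracket keeps a positive share of the capital stock however high its threshold, which we call condensation. The limiting exponent is then independent of preferences, technology and risk. With a base rate of 30\%, for example, every top rate from 61\% to 99\% produces Zipf's law in the limit.

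The main technical obstacle is that brackets destroy homogeneity. They can also destroy concavity: with a negative interest rate and a progressive bracket, the drift of wealth is convex in wealth. Lemma \ref{lem:hjb} solves the Bellman equation for any bounded Lipschitz dependence of the after-tax interest rate on log wealth, with no concavity or smallness assumption.

\paragraph{Literature}
That investors can undo a tax on risky returns is due to \citet{DM}, \citet{Mossin} and \citet{Stiglitz}. \citet{Gordon} and \citet{Kaplow} develop the implication that an income tax with loss offsets falls on the safe return. We take this idea from them. Our contribution is to determine what it implies for the wealth tail in an equilibrium where rates differ across the distribution.

The closest work is LSTW and \citet{BT}. The latter, building on \citet{Angeletos}, study the Domar--Musgrave effect in a general equilibrium with a Pareto tail. Both papers have flat taxes, as do the tail formulas of \citet{BBZ} and \citet{AN}. Progressive schedules have been studied numerically \citep{HKS}, or by modifying a given law of motion for wealth \citep{Fernholz,Blanchet,Froseth2}. \citet{Fernholz} names the portfolio problem as a main obstacle to an equilibrium analysis. \citet{Froseth1} considers portfolio choice under a progressive wealth tax at given prices. In our analysis, saving, leverage, the wealth distribution and prices are determined jointly.

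Reading the exponent from the limiting decision rules of the rich follows \citet{GT}, and the bound $\alpha>1$ is familiar from that literature. The term wealth condensation comes from \citet{BM}, whose model has neither prices nor optimization. To our knowledge, the bound $1+p$, the formula for a bracket at a finite threshold, and the limit \eqref{eq:main} are new.

\paragraph{Organization}
Section \ref{sec:model} sets up the model and derives its tail. Section \ref{sec:reform} analyzes reforms, Section \ref{sec:num} gives numerical values, and Section \ref{sec:sum} concludes. The Appendix contains all proofs.

\section{A model with a top bracket}\label{sec:model}

\subsection{Basic setup}

We keep the economy of LSTW (Section 5) and change only the tax. There is a unit mass of entrepreneurs and a mass $L$ of hand-to-mouth workers. With aggregate capital $K$, net output per worker is $f(K/L)$, where $f''<0$, $f'(0)=\infty$ and $f'(\infty)\le0$. After wages, a unit of capital pays $\mu\diff t+\sigma\diff B$, where $\mu=f'(K/L)$ and the Brownian motion $B$ is specific to the entrepreneur. The wage is $f(K/L)-\mu K/L$. A bond in zero net supply pays $r$. Entrepreneurs exit at rate $\lambda>0$ and are replaced by entrants with net worth $K$.

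The top bracket starts at $b\ge1$ times $K$. An entrepreneur with net worth $w$ pays the rate $\tau(y)$ on her income, where
\[
y=\log\frac{w}{bK},
\]
and losses are deductible at the same rate.\footnote{Instantaneous income is a Brownian increment and cannot be assigned to a bracket. We therefore define brackets by net worth.} Write $\eta=1-\tau$ for the net-of-tax rate. If she holds capital $\theta w\ge0$ and consumes $mw$, then
\begin{equation}\label{eq:bc}
\diff w/w=\eta(y)\big[(r+\theta(\mu-r))\diff t+\theta\sigma\diff B\big]-m\diff t .
\end{equation}

\begin{condition}\label{cond}
The function $\eta:\R\to(0,\infty)$ is Lipschitz and equals $\eta_0=1-\tau_0\in(0,1]$ for $y\le0$. For some $p\ge0$ and $c_\eta,\epsilon>0$,
\[
\eta(y)=c_\eta\e^{-py}\big(1+O(\e^{-\epsilon y})\big)\quad\text{as }y\to\infty .
\]
\end{condition}

We call $\tau_0$ the base rate and $\tau_\infty=1-\eta_\infty=\lim_{y\to\infty}\tau(y)$ the top rate. The leading example is the two-bracket schedule
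\begin{equation}\label{eq:two}
\tau(y)=\tau_0+(\tau_\infty-\tau_0)h(y),\qquad h(y)=(1-\e^{-y})_+ ,
\end{equation}
where $x_+=\max\{x,0\}$. It taxes the income attributable to the first $bK$ of net worth at $\tau_0$ and the rest at $\tau_\infty$. It has $p=0$ if $\tau_\infty<1$ and $p=1$ if $\tau_\infty=1$. Another example is $\eta(y)=\eta_0\e^{-py_+}$, an analogue of the constant-progressivity schedule of \citet{HSV}.

\subsection{Entrepreneur's problem}

Let $\kappa=(\mu-r)/\sigma$ be the Sharpe ratio. By \emph{prices} we mean a pair $(r,\kappa)\in\R\times(0,\infty)$. In terms of the after-tax volatility $v=\eta(y)\sigma\theta$, \eqref{eq:bc} becomes
\begin{equation}\label{eq:bc2}
\diff w/w=\big(r\eta(y)+\kappa v-m\big)\diff t+v\diff B .
\end{equation}
Preferences are Epstein--Zin with discount rate $\beta>0$, risk aversion $\gamma>0$ and unit intertemporal elasticity. The logarithm $u$ of utility in consumption units satisfies
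\begin{equation}\label{eq:u}
\diff u=\Big[\beta\big(u-\log(mw)\big)+\frac{\gamma-1}{2}\Sigma^2\Big]\diff t+\Sigma\diff B
\end{equation}
for some process $\Sigma$. This is the recursion of LSTW for $U=\e^{(1-\gamma)u}/(1-\gamma)$. A progressively measurable plan $(m,v)$ is \emph{admissible} if $\log m$ and $v\ge0$ are bounded and \eqref{eq:u} has a solution with $u-\log w$ bounded. Its value is $u_0$. The entrepreneur takes into account that her future tax rates depend on her future wealth.

\begin{proposition}\label{prop:agent}
Suppose Condition \ref{cond} holds. At any prices there is a unique optimal plan. It is given by Lipschitz rules $m(y)$ and $v(y)$ that are bounded, bounded away from zero, and independent of $b$ and $K$. With $\bar v=\kappa/\gamma$ and some $\epsilon>0$,
\begin{equation}\label{eq:rules}
m(y)=\beta+O(\e^{-\epsilon|y|}),\qquad v(y)=\bar v+O(\e^{-\epsilon|y|}).
\end{equation}
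\end{proposition}

Thus entrepreneurs far above the threshold choose the same after-tax volatility as those far below it. Their leverage $\theta=v/(\sigma\eta)$ makes up for the difference in rates.

\subsection{Equilibrium}

Given prices, the stationary distribution of wealth is the law of optimal wealth, started from $K$, at an independent exponential age with rate $\lambda$.

\begin{definition}
An equilibrium consists of prices $(r,\kappa)$ and capital $K$ such that $f'(K/L)=r+\kappa\sigma$ and, under the stationary distribution,
\begin{equation}\label{eq:eq}
\E[w/K]=1,\qquad \E[\theta w/K]=1 .
\end{equation}
\end{definition}

These conditions say that mean net worth and mean capital both equal $K$, so the bond market clears. They involve only prices and $b$. Any solution with $r+\kappa\sigma>0$ determines $K$. Under the flat rate $\tau_0$, the equilibrium of LSTW is
\begin{equation}\label{eq:flatprices}
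\bar v=v_F=\eta_0\sigma,\qquad r=r_F=\frac{\beta}{\eta_0}-\gamma\eta_0\sigma^2 .
\end{equation}

For arbitrary prices and $i\in\{0,\infty\}$, define
\begin{equation}\label{eq:psi}
g_i=\eta_ir+\gamma\bar v^2-\beta,\qquad \psi_i(z)=\frac{\bar v^2}{2}z(z-1)+g_iz .
\end{equation}
Let $\alpha_0$ and $\alpha$ be the positive roots of $\psi_0(z)=\lambda$ and $\psi_\infty(z)=\lambda$, respectively.

\begin{theorem}\label{thm:tail}
Suppose Condition \ref{cond} holds. At any prices, the stationary density of $w/K$ equals $Cx^{-\alpha-1}(1+O(x^{-\epsilon}))$ as $x\to\infty$, for some $C,\epsilon>0$. In every equilibrium, $\alpha>1+p$.
\end{theorem}

The tail is therefore of the type assumed by the fixed-$k$ tail regression, with index $1/\alpha$, even when the tax rate tends to 100\%. The bound holds because a large fortune $w$ operates capital of order $w^{1+p}$, and the capital stock is finite. In particular, a 100\% top bracket gives wealth a finite variance in every equilibrium, wherever the bracket starts.

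\begin{corollary}\label{cor:sign}
At given prices, $\partial\alpha/\partial\tau_\infty=\alpha r/\psi_\infty'(\alpha)$, which has the sign of $r$.
\end{corollary}

LSTW suggest comparing jurisdictions with different tax rates. If otherwise identical jurisdictions face common prices, such a comparison recovers the effect in Corollary \ref{cor:sign}. Its sign can be opposite to that of the effect in \eqref{eq:flat}.

\section{Top tax rate and Pareto exponent}\label{sec:reform}

We now let prices respond to the reform.

\subsection{Small reforms}

Define
\begin{gather*}
M(z)=\frac{\alpha_F(\alpha_F-1)}{(\alpha_F-1-z)(\alpha_F+z)},\qquad
\Delta(z)=\beta-\frac{v_F^2}{2}z(z+1-2\gamma),\\
n(z)=\beta+\frac{\alpha_F+\gamma-1}{\gamma}\,v_F^2\,(z+1-\gamma),
\end{gather*}
and let $\zeta$ be the positive root of $\Delta$. Set
\begin{align*}
S(b)&=\frac{b^{1-\alpha_F}}{2\alpha_F-1},\\
I(b)&=\left(1+\frac{(\alpha_F-1)\,n(\alpha_F-1)}{\Delta(\alpha_F-1)}\right)S(b)-\frac{M(\zeta)\,n(\zeta)}{(1+\zeta)\Delta'(\zeta)}\,b^{-\zeta}.
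\end{align*}
If $\zeta=\alpha_F-1$, then $I(b)$ is defined by continuity in $\beta$. The quantity $S(b)$ equals $\E[(w-bK)_+]/K$ under the flat tax, the share of wealth that lies inside the bracket.

\begin{theorem}\label{thm:small}
Fix $b\ge1$ and consider the schedule \eqref{eq:two}. For $\tau_\infty$ near $\tau_0$, there is a unique equilibrium near \eqref{eq:flatprices}. It is continuously differentiable in $\tau_\infty$, and
\begin{equation}\label{eq:slope}
\left.\frac{\diff\alpha}{\diff\tau_\infty}\right|_{\tau_\infty=\tau_0}
=S(b)\,\frac{\diff\alpha_F}{\diff\tau_0}+\frac{2\alpha_F\,r_F}{(2\alpha_F-1)v_F^2}\,\big(1-I(b)\big).
\end{equation}
\end{theorem}

The first term is the effect found by LSTW, scaled by the share of wealth that the reform reaches. The second is the effect of taxing interest differently at the top, including the saving and portfolio responses of those who expect to cross the threshold. Both $S(b)$ and $I(b)$ vanish as $b\to\infty$. Hence, if $r_F\ne0$, the effect of a high bracket has the sign of $r_F$. By \eqref{eq:flatprices}, that sign is negative exactly when
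\begin{equation}\label{eq:neutral}
\tau_0<1-\frac{1}{\sigma}\sqrt{\frac{\beta}{\gamma}} .
\end{equation}
It depends on the two preference parameters that are absent from \eqref{eq:flat}.

\subsection{Large reforms}

Fix any schedule and let $b\to\infty$. At the pre-reform prices \eqref{eq:flatprices}, the exponent would be the positive root $\widehat\alpha$ of
\begin{equation}\label{eq:hat}
\frac{v_F^2}{2}z(z-1)-(\tau_\infty-\tau_0)r_Fz=\lambda .
\end{equation}
If $\widehat\alpha<1+p$, the demand for capital at those prices is infinite for every $b$, so prices must move.

To describe where they move, define for $\chi\in[0,1)$
\begin{equation}\label{eq:curve}
\begin{gathered}
\bar\eta(\chi)=(1-\chi)\eta_0+\chi\eta_\infty,\qquad \kappa(\chi)=\gamma\sigma\bar\eta(\chi),\\
r(\chi)=\frac1{\eta_0}\left(\beta-\gamma\sigma^2\bar\eta(\chi)^2-\frac{\lambda\chi\eta_\infty}{(1-\chi)\eta_0}\right).
\end{gathered}
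\end{equation}
At $\chi=0$ these are the pre-reform prices. Let $\Psi(\chi)$ be the value of $\psi_\infty(1+p)-\lambda$ at the prices \eqref{eq:curve}. We show in the Appendix that $\Psi$ is strictly decreasing and is negative near $\chi=1$. Set $\chi^*=0$ if $\widehat\alpha\ge1+p$. Otherwise $\Psi(0)>0$, and we let $\chi^*\in(0,1)$ be the unique zero of $\Psi$.

\begin{theorem}\label{thm:large}
Suppose Condition \ref{cond} holds. There is a compact subset of $\R\times(0,\infty)$ that contains equilibrium prices for every sufficiently large $b$. Along any sequence of equilibria with $b\to\infty$ whose prices remain in some compact subset of $\R\times(0,\infty)$, the following hold.
\begin{enumerate}
\item $\alpha\to\max\{\widehat\alpha,1+p\}$ and $(r,\kappa)\to(r(\chi^*),\kappa(\chi^*))$.
\item The mass of entrepreneurs with $w>bK$ tends to zero. Their share of capital tends to $\chi^*$, and their share of net worth tends to $\chi^*\eta_\infty/\bar\eta(\chi^*)$.
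\item If $\widehat\alpha<1+p$, then $\alpha-(1+p)=b^{1-\alpha_0^*+o(1)}$, where $\alpha_0^*>1$ is the value of $\alpha_0$ at the limiting prices.
\end{enumerate}
\end{theorem}

Condensation, meaning $\chi^*>0$, takes two forms. If $p=0$, it occurs exactly when
\begin{equation}\label{eq:cond}
(\tau_0-\tau_\infty)\,r_F>\lambda .
\end{equation}
This can result from a progressive bracket when $r_F<0$, or from a tax preference for the very rich when $r_F>0$. The exponent tends to one, and the top bracket \emph{owns} a positive share of all wealth.

If $p>0$, the top bracket owns nothing in the limit, but it \emph{operates} the share
\begin{equation}\label{eq:chip}
\chi^*=\left(1-\frac1{\eta_0\sigma}\sqrt{\frac{\beta+\lambda/(1+p)}{\gamma+p/2}}\,\right)_+
\end{equation}
of the capital stock with borrowed funds. The government bears the risk on this capital, and the volatility of wealth falls to $(1-\chi^*)v_F$ both far above and far below the threshold.

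\subsection{Taxation and welfare}

Under a flat tax, LSTW find that a thinner tail always comes with a lower steady-state wage. With a high bracket, the two outcomes separate.

\begin{corollary}\label{cor:welfare}
Consider a sequence of equilibria as in Theorem \ref{thm:large}.
\begin{enumerate}
\item If $\widehat\alpha\ge1+p$, then capital, the wage, tax revenue and the utility of entrants converge to their values under the flat rate $\tau_0$.
\item If $\widehat\alpha<1+p$ and $\tau_\infty>\tau_0$, then capital, the wage, and the wage plus tax revenue per worker converge to limits strictly below those values.
\end{enumerate}
\end{corollary}

Consider a progressive bracket with $p=0$. If $r_F>0$, it thins the tail at no limiting cost to workers. If \eqref{eq:cond} holds, it makes the tail as thick as equilibrium permits and lowers workers' steady-state consumption, even when they receive all the revenue.

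\section{Numerical results}\label{sec:num}

We evaluate the formulas at the parameter values of LSTW: $\sigma=0.2633$, $\lambda=0.0078$, $\beta=0.05$ and $\gamma=2$, with a Cobb--Douglas capital share of 0.38 and depreciation of 0.08. The cutoff in \eqref{eq:neutral} is then 39.9\%.

At $\tau_0=0.37$, we have $\alpha_F=1.40$, $r_F=-0.8\%$ and $\diff\alpha_F/\diff\tau_0=0.996$. Formula \eqref{eq:slope} becomes
\[
\frac{\diff\alpha}{\diff\tau_\infty}\approx-0.451+0.848\,b^{-0.404}-0.006\,b^{-3.93}.
\]
This is negative for $b$ above about 4.8, a threshold that 2.5\% of entrepreneurs exceed. The sign reversal therefore does not require an extreme bracket.

Table \ref{tab} reports large reforms. An 80\% top bracket gives a limiting exponent of 1, 1.22 or 2.43, depending on the rate that everyone else pays.

\begin{table}[!htb]
\centering
\begin{tabular}{lrcccccc}
\toprule
&&&\multicolumn{5}{c}{Top rate $\tau_\infty$}\\
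\cmidrule{4-8}
&$r_F$&$\alpha_F$&0.50&0.60&0.70&0.80&1.00\\
\midrule
Flat tax at the top rate&&&1.57&1.79&2.16&2.92&\\
Base rate 0.30&$-2.6\%$&1.34&1.11&1.004&$1^\dagger$&$1^\dagger$&$2^\dagger$\\
Base rate 0.37&$-0.8\%$&1.40&1.35&1.30&1.26&1.22&$2^\dagger$\\
Base rate 0.50&$3.1\%$&1.57&1.57&1.84&2.13&2.43&3.06\\
\bottomrule
\end{tabular}
\caption{Pareto exponents under a flat tax (first row) and under the schedule \eqref{eq:two} as $b\to\infty$ (other rows). A dagger marks condensation.}\label{tab}
\end{table}

With $\tau_0=0.30$, condensation begins at $\tau_\infty=0.604$. At $\tau_\infty=0.80$, the top bracket owns 2.2\% of wealth and operates 7.4\% of capital in the limit, and the wage falls by 1.8\%. Here $\alpha_0^*=1.38$, so the limit is approached slowly. With $\tau_0=0.37$ and $\tau_\infty=1$, the top bracket operates 11.5\% of capital and the wage falls by 3.3\%.

\section{Summary and discussions}\label{sec:sum}

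In the model of LSTW, a tax reduces the volatility of large fortunes through prices, and it does so according to how much of the economy it reaches. A high bracket acts instead through the after-tax interest rate, unless this would push the exponent below $1+p$. In that case the bracket absorbs enough capital to hold the exponent at the bound. These results do not affect the validity of the fixed-$k$ tail regression. They imply that its coefficient on the top rate depends on how the rest of the schedule moved in the sample, so it need not predict a reform confined to the top.

Three limitations remain. First, we prove existence for small reforms and for high thresholds, but not global uniqueness. Theorem \ref{thm:large} does not exclude further equilibria whose prices diverge, or whose Sharpe ratio tends to zero, as $b\to\infty$. Theorem \ref{thm:tail} would apply to those as well.

Second, we inherit full loss offsets and unconstrained borrowing from LSTW. An 80\% top rate over a 37\% base requires the very rich to hold capital of about three times their net worth, and $p>0$ requires unbounded leverage. A binding borrowing limit would change the conclusions.

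Third, we compare steady states. The negative interest rate at low base rates is an implication of the original calibration, and we do not offer it as an empirical estimate.

\appendix
\section*{Appendix}
\section{Mathematical proofs}

Let $\cC^j$ be the Banach space of functions on $\R$ with bounded continuous derivatives up to order $j$. Write $\ell=\log b$, so that entrants start at $y=-\ell$. The positive constants $C$ and $\epsilon$ may change between occurrences. For a fixed schedule, they and all $O(\cdot)$ terms are uniform in $\ell\ge0$ and over compact sets of prices.

\subsection{Proof of Section \ref{sec:model} results}

We use two facts about operators $\cM=\beta-c_2(y)\partial^2-c_1(y)\partial$ with $c_1,c_2\in\cC^0$ and $\inf c_2>0$.

First, let $\epsilon>0$ be so small that $\cM\e^{\pm\epsilon y}\ge(\beta/2)\e^{\pm\epsilon y}$. For $\phi\in\cC^2$ and $c\ge0$,
\begin{equation}\label{eq:mp}
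\cM\phi\le c\,\e^{\pm\epsilon y}\quad\Longrightarrow\quad \phi\le(2c/\beta)\,\e^{\pm\epsilon y}.
\end{equation}
Indeed, for $\iota>0$ the function $\phi-(2c/\beta)\e^{\pm\epsilon y}-\iota\cosh\epsilon y$ attains its maximum, and its image under $\cM$ is negative. The maximum is therefore negative. Now let $\iota\to0$.

Second, $\cM:\cC^2\to\cC^0$ is an isomorphism. Injectivity follows from \eqref{eq:mp}. For surjectivity, solve $\cM\phi=\phi_0$ on $[-j,j]$ with zero boundary values. The maximum principle gives $|\phi|\le\|\phi_0\|_\infty/\beta$. The equation and interpolation then bound $\phi'$ and $\phi''$ uniformly in $j$, and a subsequence converges to a solution in $\cC^2$.

For a value function $u=\log w+a(y)$ and an after-tax interest rate $R(y)$, the Bellman equation is
\begin{equation}\label{eq:hjb}
\beta a=\max_{m>0,\,v\ge0}\Big\{\beta\log m+(R+\kappa v-m)P-\tfrac12v^2D\Big\},
\end{equation}
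where $P=1+a'$ and $D=P+(\gamma-1)P^2-a''$. Call $a\in\cC^2$ \emph{regular} if $\inf P>0$ and $\inf D>0$. For regular $a$, the unique maximizers are
\begin{equation}\label{eq:foc}
m=\beta/P,\qquad v=\kappa P/D .
\end{equation}
With $s=vP=\kappa P^2/D$, equation \eqref{eq:hjb} reads
\begin{equation}\label{eq:s}
\kappa s/2=\beta\big(a+1+\log(P/\beta)\big)-RP .
\end{equation}
For constant $R$, the constant $\bar a(R)=\log\beta-1+(R+\kappa^2/(2\gamma))/\beta$ is a regular solution. Finally, let $G(x)=(\e^{(1-\gamma)x}-1)/(1-\gamma)$, with $G(x)=x$ if $\gamma=1$.

\begin{lemma}\label{lem:hjb}
Let $R$ be bounded and Lipschitz and let $\kappa>0$. Then \eqref{eq:hjb} has a unique regular solution. It is a continuously differentiable function of $(R,\kappa)$ for the norms of $\cC^2$ and $\cC^0\times\R$. The quantities $|a|$, $P$, $1/P$, $D$, $1/D$ and $\operatorname{Lip}(a'')$ are bounded in terms of $\beta$, $\gamma$ and an upper bound on $\|R\|_\infty+\operatorname{Lip}(R)+\kappa+1/\kappa$.
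\end{lemma}

\begin{proof}
\emph{Step 1: comparison.} Let $a_1,a_2$ be regular solutions for $R_1,R_2$ with the same $\kappa$. Insert the maximizers $(m_1,v_1)$ of the first equation into the second and subtract. This gives
\begin{equation}\label{eq:comp}
\cM(a_1-a_2)\le(R_1-R_2)P_1,
\end{equation}
where $c_2=v_1^2/2$ and $c_1=R_2+\kappa v_1-m_1-c_2[1+(\gamma-1)(P_1+P_2)]$. By \eqref{eq:mp}, $R_1\le R_2$ implies $a_1\le a_2$. Hence a regular solution is unique and satisfies $\bar a(\inf R)\le a\le\bar a(\sup R)$. Write the resulting bound as $|a|\le C_0$.

\emph{Step 2: bounds on $P$.} Fix $y$ and put $J(x)=G(\log x+a(y+\log x))$ for $x>0$. Differentiating twice shows that $J''$ is a negative multiple of $D$, so $J$ is concave. Also, $J(x)$ lies between $G(\log x-C_0)$ and $G(\log x+C_0)$. Comparing $J'(1)=\e^{(1-\gamma)a(y)}P(y)$ with the slopes of the chords over $[1,\e^{2C_0+1}]$ and $[1/2,1]$ yields
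\[
\frac{G(C_0+1)-G(C_0)}{\e^{2C_0+1}-1}\le J'(1)\le2\big[G(C_0)-G(-C_0-\log2)\big].
\]
Thus $1/C\le P\le C$. Then \eqref{eq:s} gives $s\le C$, and so $D\ge1/C$.

\emph{Step 3: a lower bound on $s$.} Let $Q=\beta/P-R$. Both $Q$ and, by \eqref{eq:s}, $s$ are Lipschitz. Almost everywhere,
\begin{gather*}
P'=P+(\gamma-1)P^2-\frac{\kappa P^2}{s},\\
\frac\kappa2s'=\beta(P-1)-R'P+QP',\qquad Q'=-\frac{\beta P'}{P^2}-R'.
\end{gather*}
Introduce a variable $x$ by $\diff y/\diff x=s$, with $x=0$ at an arbitrary point. Since $a$ is regular, this is a bi-Lipschitz change of variable on $\R$. With dots for derivatives in $x$, Step 2 gives a uniform constant $C_1$ such that
\[
|\dot s+2P^2Q|\le C_1s,\qquad|\dot Q-\beta\kappa|\le C_1s .
\]
These inequalities are preserved by $(x,Q)\mapsto(-x,-Q)$, so we may assume $Q(0)\ge0$.

Suppose $s(0)<\e^{-C_1}\beta\kappa/(2C_1)$. For $x\ge0$, as long as $s\le\beta\kappa/(2C_1)$ we have $Q\ge\beta\kappa x/2$. Hence $\dot s\le C_1s-cx$, where $c=\beta\kappa\inf P^2$. In particular $s\le s(0)\e^{C_1x}$, so these bounds persist on $[0,1]$. Integrating,
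\[
0<\e^{-C_1}s(1)\le s(0)-c\int_0^1x\e^{-C_1x}\diff x .
\]
Whether or not the supposition holds, $s(0)$ therefore exceeds a uniform positive constant. It follows that $D$ and $|a''|$ are uniformly bounded. By \eqref{eq:s}, $s$ is uniformly Lipschitz, and so is $a''=P'$.

\emph{Step 4: existence.} Regular functions form an open subset of $\cC^2$. On this set, the left side of \eqref{eq:hjb} minus the right side is a continuously differentiable map of $(a,R,\kappa)$ into $\cC^0$. By the envelope theorem, its derivative in $a$ is the operator $\cM$ with
\begin{equation}\label{eq:lin}
c_2=v^2/2,\qquad c_1=R+\kappa v-m-c_2\big[1+2(\gamma-1)P\big],
\end{equation}
which is an isomorphism. Consider the set of $t\in[0,1]$ for which $tR$ has a regular solution. It contains $0$ and is relatively open by the implicit function theorem. It is closed because the bounds in Steps 1--3 allow passage to a locally uniform limit of $(a,a',a'')$, which satisfies the same bounds. Hence it contains $1$. The implicit function theorem and uniqueness give the differentiability.
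\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:agent}]
Apply Lemma \ref{lem:hjb} with $R=r\eta$, and define the rules by \eqref{eq:foc}. On all of $\R$ we have $|R-r\eta_\infty|\le C\e^{-\epsilon y}$ and $|R-r\eta_0|\le C\e^{\epsilon y}$. Use \eqref{eq:comp} in both directions against the constant solutions, and then \eqref{eq:mp}. This yields
\[
|a-\bar a(r\eta_\infty)|\le C\e^{-\epsilon y},\qquad|a-\bar a(r\eta_0)|\le C\e^{\epsilon y}.
\]
Since $a''$ is Lipschitz, interpolation on unit intervals gives $|a'|+|a''|\le C\e^{-\epsilon|y|}$ with a smaller $\epsilon$. This proves \eqref{eq:rules}.

Under these rules, the equation for $y$ has Lipschitz coefficients and $\log w+a(y)$ solves \eqref{eq:u}. The plan is therefore admissible.

Now take any admissible plan. Put $X=u-\log w-a(y)$, which is bounded, and $Z=\Sigma-vP$. Let $\Gamma_t\ge0$ be the amount by which the plan falls short of the maximum in \eqref{eq:hjb}. It\^o's formula gives
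\[
\diff G(X)=G'(X)\Big[(\beta X+\Gamma)\diff t+Z\big(\diff B+(\gamma-1)vP\diff t\big)\Big].
\]
Write $\beta XG'(X)=\rho_tG(X)$, where $\rho_t$ lies between two positive constants. Since $vP$ is bounded, Girsanov's theorem makes $B+(\gamma-1)\int vP\diff t$ a Brownian motion on $[0,T]$ under an equivalent measure, with expectation $\E^*$. Localization and the boundedness of $X$ give
\[
G(X_0)+\E^*\int_0^T\e^{-\int_0^t\rho}\,G'(X_t)\Gamma_t\diff t=\E^*\Big[\e^{-\int_0^T\rho}\,G(X_T)\Big].
\]
The right side tends to zero as $T\to\infty$. Hence $X_0\le0$, with equality only if $\Gamma=0$ almost everywhere, that is, only if the plan follows \eqref{eq:foc}.
\end{proof}

Let $g(y)=r\eta+\kappa v-m$ be the optimal expected growth rate of wealth, and let $\pi_\ell$ be the stationary density of $y$. Let $\pi^0$ be the stationary density of $x=\log(w/K)$ at the same prices under the flat rate $\tau_0$. It is a two-sided exponential density with right exponent $\alpha_0$. The integral $\int\e^x\pi^0(x)\diff x$ equals $\lambda/(\lambda-g_0)$ if $g_0<\lambda$, which is equivalent to $\alpha_0>1$, and is infinite otherwise.

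\begin{lemma}\label{lem:density}
Under Condition \ref{cond},
\begin{align}
\pi_\ell(x-\ell)&=\pi^0(x)\big(1+O(\e^{\epsilon(x_+-\ell)})\big)&&\text{for }x\le\ell,\label{eq:bulk}\\
\pi_\ell(y)&=C_\ell\,\e^{-\alpha_0\ell-\alpha y}\big(1+O(\e^{-\epsilon y})\big)&&\text{for }y\ge0,\label{eq:top}
\end{align}
where $1/C\le C_\ell\le C$. Both $C_\ell$ and $\pi_\ell(y)$ are continuous in prices.
\end{lemma}

\begin{proof}
The generator of $y$ is $\frac12v^2\partial^2+d\,\partial$ with $d=g-v^2/2$. Its coefficients are bounded and Lipschitz and $\inf v>0$, so both boundaries are natural. The equation $\frac12v^2\phi''+d\phi'=\lambda\phi$ then has a positive increasing solution $\phi_+$ and a positive decreasing solution $\phi_-$, each unique up to scale. The resolvent density from $y_0$ to $y$ is
\[
\frac{2\phi_+(y_0\wedge y)\,\phi_-(y_0\vee y)}{v(y)^2\,(\phi_+'\phi_--\phi_+\phi_-')(y)}
\]
\citep[Part I, Chapter II]{BS}. Put $A=\phi_+'/\phi_+$, $A^-=-\phi_-'/\phi_-$ and $N=2\lambda/(v^2(A+A^-))$. Then
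\begin{equation}\label{eq:green}
\pi_\ell(y)=\begin{cases}N(y)\exp\big(-\int_{-\ell}^yA\big),&y\ge-\ell,\\[2pt] N(y)\exp\big(-\int_y^{-\ell}A^-\big),&y\le-\ell.\end{cases}
\end{equation}

Let $z_-(y)<0<z_+(y)$ be the roots of $\frac12v(y)^2z^2+d(y)z=\lambda$. They are bounded and bounded away from zero, and $A'=-(A-z_-)(A-z_+)$. If $A$ exceeded $\sup z_+$ somewhere, it would blow up at a finite point to the left. If it fell below $\inf z_+$, it would become negative to the left. So $\inf z_+\le A\le\sup z_+$.

Variation of constants now gives, for any constant $c$,
\[
A(y)-c=\int_{-\infty}^y(z_+(t)-c)\,(A-z_-)(t)\exp\Big(-\int_t^y(A-z_-)\Big)\diff t .
\]
By \eqref{eq:rules} and Condition \ref{cond}, $z_+$ converges exponentially fast to $\alpha_0$ at $-\infty$ and to $\alpha$ at $+\infty$. Hence so does $A$. By reflection, $A^-$ and therefore $N$ also converge exponentially fast at both ends to their constant-coefficient values. Substitution in \eqref{eq:green} proves \eqref{eq:bulk} and \eqref{eq:top}, with
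\[
C_\ell=N(\infty)\exp\Big(-\int_{-\ell}^0(A-\alpha_0)-\int_0^\infty(A-\alpha)\Big).
\]

For the dependence on parameters, write the equation for $A$ as
\[
(\log A)'+A-\frac{2\lambda}{v^2A}+\frac{2d}{v^2}=0 .
\]
Its derivative in $\log A$ is $\partial+A+2\lambda/(v^2A)$. The zeroth-order coefficient is bounded and bounded away from zero, so this is an isomorphism from $\cC^1$ to $\cC^0$. By the implicit function theorem and Lemma \ref{lem:hjb}, $A$ is a continuously differentiable $\cC^0$-valued function of $(R,\kappa)$. The same holds for $A^-$ and $N$. Continuity of $C_\ell$ follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail} and Corollary \ref{cor:sign}]
The expansion of the density is \eqref{eq:top} after a change of variable. By \eqref{eq:rules}, $\theta(y)\sim\bar v\e^{py}/(\sigma c_\eta)$ as $y\to\infty$. Thus $\E[\theta w]$ is finite only if $\alpha>1+p$. The corollary follows by differentiating $\psi_\infty(\alpha)=\lambda$, since $\psi_\infty'(\alpha)>0$.
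\end{proof}

\subsection{Proof of Section \ref{sec:reform} results}

Since $g$ and $v$ are bounded, wealth at age $T$ has mean $K+\int_0^T\E[g(y_t)w_t]\diff t$. Integrating against $\lambda\e^{-\lambda T}$ shows that the stationary distribution satisfies $\E[w]=K+\E[gw]/\lambda$ whenever $\E[w]<\infty$. In equilibrium, therefore,
\begin{equation}\label{eq:ident}
\E[gw]=0,\qquad\E[(\theta-1)w]=0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:small}]
At the flat equilibrium, $A\equiv\alpha_F>1$ and $A^-\equiv\alpha_F-1>0$. Near it, $A$, $A^-$, $N$, $g$ and $\theta$ are continuously differentiable $\cC^0$-valued functions of $(\tau_\infty,r,\kappa)$. By \eqref{eq:green} and dominated convergence, both expectations in \eqref{eq:eq} are continuously differentiable. At $\tau_\infty=\tau_0$ they equal
\[
\frac{\lambda}{\lambda-g_0}\qquad\text{and}\qquad\frac{\bar v}{\sigma\eta_0}\,\frac{\lambda}{\lambda-g_0},
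\]
whose Jacobian in $(r,\kappa)$ is nonsingular. The implicit function theorem gives the locally unique branch. Along it, $r+\kappa\sigma$ stays near $\beta/\eta_0>0$, so $K$ is determined.

Let dots denote derivatives along the branch at $\tau_\infty=\tau_0$. Let $\tE$ denote the wealth-weighted mean in the flat equilibrium. There $g$ and $\theta-1$ vanish identically, so \eqref{eq:ident} implies
\begin{equation}\label{eq:dident}
\tE\dot g=0,\qquad\tE\dot\theta=0 .
\end{equation}
Let $H\in\cC^2$ solve
\begin{equation}\label{eq:H}
\beta H-\tfrac12v_F^2\big(H''+(1-2\gamma)H'\big)=h .
\end{equation}
Since $\dot R=\eta_0\dot r-r_Fh$, the linearization \eqref{eq:lin} shows that $\dot a+r_FH$ is constant. Put $Y=(\gamma-1)H'-H''$. Differentiating \eqref{eq:foc} and $\theta=v/(\sigma\eta)$ gives
\[
\dot m=\beta r_FH',\qquad\frac{\dot v}{v_F}=\frac{\dot\kappa}{\kappa}+\frac{r_F}{\gamma}Y,\qquad\dot\theta=\frac{\dot v}{v_F}+\frac{h}{\eta_0}.
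\]
Comparing $g=r\eta+\kappa v-m$ with $g_\infty$ in \eqref{eq:psi}, we also have
\[
\dot g_\infty-\dot g=-r_F\big(1-h-\beta H'+v_F^2Y\big).
\]
By \eqref{eq:dident},
\[
\frac{\dot\kappa}{\kappa}=-\frac{\tE h}{\eta_0}-\frac{r_F}{\gamma}\tE Y,\qquad
\dot g_\infty=-r_F\tE\big[1-h-\beta H'+v_F^2Y\big].
\]
Differentiate $\psi_\infty(\alpha)=\lambda$ and use $2\lambda=v_F^2\alpha_F(\alpha_F-1)$ to obtain
\begin{equation}\label{eq:dalpha}
\frac{v_F^2}{2}(2\alpha_F-1)\dot\alpha=-2\lambda\frac{\dot\kappa}{\kappa}-\alpha_F\dot g_\infty
=\frac{2\lambda}{\eta_0}\tE h+\alpha_Fr_F\big(1-\tE\Phi\big),
\end{equation}
where $\Phi=h+\beta H'-\frac{\alpha_F+\gamma-1}{\gamma}v_F^2Y$. Differentiating \eqref{eq:flat} gives $\frac{v_F^2}{2}(2\alpha_F-1)\diff\alpha_F/\diff\tau_0=2\lambda/\eta_0$. It remains to show that $\tE h=S(b)$ and $\tE\Phi=I(b)$.

Write $y=x-\ell$ with $x=\log(w/K)$, and let $0<\operatorname{Re}z<\min\{\alpha_F-1,\zeta\}$. Then
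\[
\tE\e^{zx}=\frac{\lambda}{\lambda-v_F^2z(1+z)/2}=M(z),\qquad\int_\R\e^{-zy}h(y)\diff y=\frac1{z(1+z)}.
\]
On $y\le0$, the bounded function $H$ is a multiple of $\e^{\zeta y}$. Its two-sided Laplace transform therefore exists, and by \eqref{eq:H} it equals $1/(z(1+z)\Delta(z))$. Fubini's theorem gives
\[
\int_\R\e^{z\ell}\,\tE\Phi(x-\ell)\diff\ell=\frac{M(z)}{z(1+z)}\left(1+\frac{z\,n(z)}{\Delta(z)}\right).
\]
The same formula holds for $h$ without the last factor. Invert these rational transforms by partial fractions. For $\ell\ge0$, only the poles $\alpha_F-1$ and $\zeta$ to the right of the strip contribute, and a term $c/(z_0-z)$ contributes $cb^{-z_0}$. This yields $S(b)$ and $I(b)$. The case of a double pole follows by continuity in $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
\emph{Step 1: the function $\Psi$.} Let $\varrho=\eta_\infty/\eta_0$. By \eqref{eq:psi}, $g_\infty=\varrho g_0+(1-\varrho)(\gamma\bar v^2-\beta)$. At the prices \eqref{eq:curve}, $\bar v=\sigma\bar\eta$ and $g_0=-\lambda\varrho\chi/(1-\chi)$. Hence
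\[
\Psi(\chi)=\begin{cases}
(1-\varrho)\big(\gamma\sigma^2\bar\eta(\chi)^2-\beta\big)-\lambda\varrho^2\dfrac{\chi}{1-\chi}-\lambda,&p=0,\\[8pt]
(1+p)\big[(\gamma+p/2)\sigma^2\eta_0^2(1-\chi)^2-\beta\big]-\lambda,&p>0.
\end{cases}
\]
Because $\bar\eta'=-(1-\varrho)\eta_0$, the function $(1-\varrho)\bar\eta^2$ is nonincreasing. So in both cases $\Psi$ is strictly decreasing and is negative near $1$. The second line also gives \eqref{eq:chip}.

Let $\delta=\alpha-1-p$, viewed as a function of prices. Along the curve \eqref{eq:curve}, it has the sign of $-\Psi$. Thus $\chi^*$ is the unique point of $[0,1)$ at which $\delta\ge0$ and $\chi\delta=0$.

\emph{Step 2: the aggregates.} Consider a compact set of prices on which $g_0<\lambda$. Put
\[
q=\frac{\lambda}{\lambda-g_0},\qquad\Lambda_\ell=\frac{\bar v}{\sigma c_\eta}\,C_\ell\,\e^{-(\alpha_0-1)\ell}>0 .
\]
Then $\Lambda_\ell\to0$ uniformly. By \eqref{eq:bulk} and \eqref{eq:rules}, the contributions of $\{y\le0\}$ to the two expectations in \eqref{eq:eq} converge uniformly to $q$ and $q\bar v/(\sigma\eta_0)$. For $y\ge0$, \eqref{eq:top} gives
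\begin{equation}\label{eq:integrands}
\begin{aligned}
\e^{y+\ell}\pi_\ell(y)&=\Lambda_\ell\,\e^{-\delta y}\big(\sigma\eta_\infty/\bar v+\vartheta_1(y)\big),\\
\theta(y)\,\e^{y+\ell}\pi_\ell(y)&=\Lambda_\ell\,\e^{-\delta y}\big(1+\vartheta_2(y)\big),
\end{aligned}
\end{equation}
where each $\vartheta_i(y)=O(\e^{-\epsilon y})$ is continuous in prices. It follows that prices satisfy \eqref{eq:eq} if and only if, for some $\chi>0$,
\begin{equation}\label{eq:system}
q+\frac{\sigma\eta_\infty}{\bar v}\chi+e_1=1,\qquad\frac{\bar v}{\sigma\eta_0}q+\chi+e_2=1,\qquad\chi\delta=\Lambda_\ell .
\end{equation}
Here $e_i$ is the error from $\{y\le0\}$ plus $\Lambda_\ell\int_0^\infty\e^{-\delta_+y}\vartheta_i(y)\diff y$. Both \eqref{eq:eq} and \eqref{eq:system} force $\delta>0$, so writing $\delta_+$ does not affect the equivalence. It makes $e_i$ continuous on the whole compact set, with $e_i\to0$ uniformly as $\ell\to\infty$.

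\emph{Step 3: convergence.} Take solutions of \eqref{eq:eq} with $\ell\to\infty$ and prices in a compact set. Pass to any subsequence along which prices converge. By \eqref{eq:bulk} and Fatou's lemma, $\int\e^x\pi^0\le1$ at the limiting prices. Hence $g_0\le0$ there, and Step 2 applies in a neighborhood.

By \eqref{eq:system}, $\chi$ is bounded, so we may assume that it converges too. The limit satisfies \eqref{eq:system} with $e_1=e_2=\Lambda_\ell=0$, and with $\chi\ge0$ and $\delta\ge0$. The second equation gives $\chi<1$, and the first two give
\[
\bar v=\sigma\bar\eta(\chi),\qquad q=(1-\chi)\eta_0/\bar\eta(\chi).
\]
These are the prices \eqref{eq:curve}. By Step 1, $\chi=\chi^*$, so the whole sequence converges.

If $\chi^*=0$, the limit of $\alpha$ is $\widehat\alpha\ge1+p$. Otherwise $\delta\to0$ and $\widehat\alpha<1+p$. This proves (i). The mass above $bK$ is at most $1/b$, and integrating \eqref{eq:integrands} gives the rest of (ii). Part (iii) follows from $\delta=\Lambda_\ell/\chi$.

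\emph{Step 4: existence of prices.} The pair $(q,\bar v)\in(0,\infty)^2$ parametrizes the prices with $g_0<\lambda$. Fix $\bar\chi\in(\chi^*,1)$. Let $\mathcal B\subset(0,\infty)^2$ be a compact rectangle whose interior contains the curve \eqref{eq:curve} for $0\le\chi\le\bar\chi$. On $\mathcal B\times[0,\bar\chi]$, define a map by
\begin{gather*}
q\mapsto\frac{\eta_0(1-\chi-e_2)(1-e_1)}{\bar\eta(\chi)-\eta_0e_2},\qquad
\bar v\mapsto\frac{\sigma\big(\bar\eta(\chi)-\eta_0e_2\big)}{1-e_1},\\
\chi\mapsto\min\big\{(\chi+\Lambda_\ell-\chi\delta)_+,\,\bar\chi\big\}.
\end{gather*}
For large $\ell$ this is a continuous self-map, so Brouwer's theorem gives a fixed point. It satisfies the first two equations of \eqref{eq:system}.

The fixed point cannot have $\chi=0$, because $\Lambda_\ell>0$. If it had $\chi=\bar\chi$, its prices would be within $o(1)$ of $(r(\bar\chi),\kappa(\bar\chi))$, where $\delta>0$. Then $\Lambda_\ell-\bar\chi\delta<0$ for large $\ell$, a contradiction. So $\chi$ is interior and $\chi\delta=\Lambda_\ell$. We have solved \eqref{eq:eq} with prices in $\mathcal B$.

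\emph{Step 5: existence of $K$.} By Step 3, it suffices to show that $\mu^*=r(\chi^*)+\sigma\kappa(\chi^*)$ is positive. At the limiting prices,
\begin{equation}\label{eq:mu}
\eta_0\mu^*-\beta=\chi^*\left[\gamma\sigma^2\bar\eta\,(\eta_0-\eta_\infty)-\frac{\lambda\eta_\infty}{(1-\chi^*)\eta_0}\right].
\end{equation}
This is zero if $\chi^*=0$, and it is positive if $\chi^*>0$ and $p>0$. If $\chi^*>0$ and $p=0$, then $g_\infty=\lambda$, so
\[
(\eta_\infty-\eta_0)r=\lambda-g_0=\frac{\lambda\bar\eta}{(1-\chi^*)\eta_0}>0 .
\]
If $\eta_\infty>\eta_0$, then $r>0$ and hence $\mu^*>0$. If $\eta_\infty<\eta_0$, then $g_\infty=\lambda$ also gives
\[
\gamma\sigma^2\bar\eta^2=\beta+\lambda-\eta_\infty r>-\eta_\infty r=\frac{\lambda\bar\eta\,\eta_\infty}{(1-\chi^*)\eta_0(\eta_0-\eta_\infty)},
\]
so \eqref{eq:mu} is positive.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:welfare}]
Aggregate pre-tax income of entrepreneurs is $\mu K$. By \eqref{eq:ident}, their after-tax income equals their consumption, so tax revenue is $\mu K-\E[mw]$. By \eqref{eq:bulk} and \eqref{eq:integrands}, $\E[\e^{-\epsilon|y|}w/K]\to0$. Hence \eqref{eq:rules} gives $\E[mw]/K\to\beta$.

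Let $x=(f')^{-1}(\mu^*)$ be the limit of $K/L$. The wage converges to $f(x)-xf'(x)$, and the wage plus revenue per worker converges to $f(x)-\beta x$. An entrant's utility is $\log K+a(-\ell)$, and $a(-\ell)-\bar a(r\eta_0)\to0$.

In case (i), the limiting prices are \eqref{eq:flatprices}, so all limits equal their flat-tax values. In case (ii), Step 5 above shows that $\mu^*>\beta/\eta_0$, so $x$ is below its flat-tax value. The function $f(x)-xf'(x)$ is strictly increasing, and so is $f(x)-\beta x$ where $f'\ge\beta$. Since $\beta/\eta_0\ge\beta$, the claim follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Angeletos(2007)]{Angeletos} Angeletos, G.-M. (2007). Uninsured idiosyncratic investment risk and aggregate saving. \emph{Review of Economic Dynamics} 10.
\bibitem[Aoki and Nirei(2017)]{AN} Aoki, S. and M. Nirei (2017). Zipf's law, Pareto's law, and the evolution of top incomes in the United States. \emph{American Economic Journal: Macroeconomics} 9.
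\bibitem[Beare and Toda(2025)]{BT} Beare, B. K. and A. A. Toda (2025). Optimal taxation and the Domar--Musgrave effect. \emph{Economic Inquiry}; arXiv:2311.05822.
\bibitem[Benhabib et al.(2011)]{BBZ} Benhabib, J., A. Bisin and S. Zhu (2011). The distribution of wealth and fiscal policy in economies with finitely lived agents. \emph{Econometrica} 79.
\bibitem[Blanchet(2022)]{Blanchet} Blanchet, T. (2022). Uncovering the dynamics of the wealth distribution. arXiv:2211.15509.
\bibitem[Borodin and Salminen(2002)]{BS} Borodin, A. N. and P. Salminen (2002). \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser.
\bibitem[Bouchaud and M\'ezard(2000)]{BM} Bouchaud, J.-P. and M. M\'ezard (2000). Wealth condensation in a simple model of economy. \emph{Physica A} 282.
\bibitem[Domar and Musgrave(1944)]{DM} Domar, E. D. and R. A. Musgrave (1944). Proportional income taxation and risk-taking. \emph{Quarterly Journal of Economics} 58.
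\bibitem[Fernholz(2016)]{Fernholz} Fernholz, R. T. (2016). A statistical model of inequality. arXiv:1601.04093.
\bibitem[Fr{\o}seth(2026a)]{Froseth1} Fr{\o}seth, A. G. (2026a). Extensions to the wealth tax neutrality framework. arXiv:2603.05277.
\bibitem[Fr{\o}seth(2026b)]{Froseth2} Fr{\o}seth, A. G. (2026b). From gravity to confinement: Wealth redistribution as optimal drift design in the Fokker--Planck framework. arXiv:2607.06153.
\bibitem[Gordon(1985)]{Gordon} Gordon, R. H. (1985). Taxation of corporate capital income: Tax revenues versus tax distortions. \emph{Quarterly Journal of Economics} 100.
\bibitem[Gouin-Bonenfant and Toda(2023)]{GT} Gouin-Bonenfant, \'E. and A. A. Toda (2023). Pareto extrapolation: An analytical framework for studying tail inequality. \emph{Quantitative Economics} 14.
\bibitem[Heathcote et al.(2017)]{HSV} Heathcote, J., K. Storesletten and G. L. Violante (2017). Optimal tax progressivity: An analytical framework. \emph{Quarterly Journal of Economics} 132.
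\bibitem[Hubmer et al.(2021)]{HKS} Hubmer, J., P. Krusell and A. A. Smith, Jr. (2021). Sources of U.S. wealth inequality: Past, present, and future. \emph{NBER Macroeconomics Annual} 35.
\bibitem[Kaplow(1994)]{Kaplow} Kaplow, L. (1994). Taxation and risk taking: A general equilibrium perspective. \emph{National Tax Journal} 47.
\bibitem[Lee et al.(2021)]{LSTW} Lee, J. H., Y. Sasaki, A. A. Toda and Y. Wang (2021). Fixed-$k$ tail regression: New evidence on tax and wealth inequality from Forbes 400. arXiv:2105.10007.
\bibitem[Mossin(1968)]{Mossin} Mossin, J. (1968). Taxation and risk-taking: An expected utility approach. \emph{Economica} 35.
\bibitem[Stiglitz(1969)]{Stiglitz} Stiglitz, J. E. (1969). The effects of income, wealth, and capital gains taxation on risk-taking. \emph{Quarterly Journal of Economics} 83.
\end{thebibliography}

\end{document}
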